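\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumerate,cite}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{\LARGE Exact Stability of Monotone Flow Networks with Many Unbounded Links Subject to Markovian Disruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow networks lose throughput when their links, sensors or controllers fail at random. Tang and Jin gave sufficient conditions for such networks to be stable. This paper gives a necessary and sufficient one. We consider single-commodity networks with bounded, Lipschitz, monotone flows, switched by a finite irreducible Markov chain. The topology and the number of links with infinite storage are arbitrary. We show that (i) the network is stable, with a bound independent of the initial state, exactly when every nonempty set of infinite-storage links has negative long-run net inflow while held at infinite density; (ii) the positive part of the largest such net inflow is the almost sure growth rate of the total density; (iii) stability is also equivalent to bounded exponential moments, to one scalar inequality for an auxiliary leaky network, and to the existence of a polynomial certificate on a compact set. Given a stability margin and a further condition on how fast flows saturate, we obtain a polynomial bound on the mean density and a stability test that uses one simulated trajectory of polynomial length. For $k$ parallel links with logit routing, the exact throughput is at least $k$ times what the two main stability theorems of Tang and Jin can certify.
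\end{abstract}

\section{Introduction}

\subsection{Motivation}
Road and data networks suffer recurrent disruptions. An incident removes capacity, and a faulty sensor sends traffic in the wrong direction. A basic measure of resiliency is the throughput, the supremum of the demands under which densities remain bounded on average. Tang and Jin \cite{TJ} studied this quantity for monotone flow networks whose disruptions follow a Markov chain. Their main results \cite[Theorems 1 and 2]{TJ} are sufficient conditions for stability, and so give lower bounds on throughput. They found the exact throughput for two particular control laws and left general necessary conditions open.

A main obstacle is that several links may have unbounded densities. It is then not enough to flood the origin and measure the output. For instance, let an origin of capacity 8 split its flow evenly between two links with infinite storage and capacities 1 and 3. The flooded network delivers 4, but every demand above 2 overloads the weaker link. Nor is it enough to test the links one at a time, because adaptive routing makes them fill up in groups. This paper identifies the condition that each group must satisfy, and then shows how to check all groups at once.

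\subsection{Related work}
For flow networks with random disruptions, the general results that we know of leave a gap between stability and instability. Jin and Amin gave separate necessary and sufficient conditions for parallel links \cite{JAp} and serial links \cite{JAs}, which agree in special cases. Tang, Jin and Ozbay \cite{TJO} report such a gap for two routes with spillback and random driver compliance.

Without random disruptions, Como, Lovisari and Savla \cite{CLS} characterized stability and overload by cut capacities. They treat monotone routing under which a congested link discharges at capacity and receives nothing. Their $\ell_1$-contraction principle, which is related to \cite{CT}, is our basic tool (Lemma~\ref{lmm_comp}). In our setting the control may waste capacity, and random spillback matters, so cut capacities must be replaced by dynamic quantities.

Saturation is a classical idea in queueing theory. It appears in the rule of Baccelli and Foss \cite{BF}, which saturates the input of a monotone separable network, and in the induced chains of \cite{FMM}. Szpankowski \cite{Sz} and Borst, Jonckheere and Leskel\"a \cite{BJL} saturate subsets of queues that are coupled through their service rates. Foley and McDonald \cite{FM} give one inequality per subset for shortest-queue routing. Our subset condition is in this tradition, but those results do not cover state-dependent transfers between links with spillback.

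We also borrow the backward construction of Loynes \cite{Lo} and the coupling approach to concentration inequalities \cite{Pa}. Our leaky network is analogous to the vanishing-discount method of ergodic control. Sharp bounds on time averages by auxiliary functions are known for deterministic systems on compact sets \cite{TGD}.

\subsection{Our contributions}
We address two questions for monotone networks with Markovian disruptions:
\begin{enumerate}[(i)]
\item Exactly which demands can a given control law sustain?
\item Can this be verified without examining exponentially many sets of links?
\end{enumerate}

Theorem~\ref{thm_exact} answers (i), including the critical case. It needs no hypothesis beyond those of \cite[Theorem 1]{TJ}, and it uses neither acyclicity, nor locality of the control, nor an invariant set. It also yields exponential moments in the stable case and the exact growth rate in overload.

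For (ii), we inject a small flow into each infinite-storage link and let all links leak. The original network turns out to be stable exactly when the total leak rate can be made smaller than the injection rate of a single link. Theorem~\ref{thm_poly} turns this into a family of semi-infinite programs that certifies every stable network. Theorem~\ref{thm_quant} gives polynomial bounds when there is a stability margin and flows saturate in the sense of \eqref{eq_omega}.

Section~\ref{sec_model} sets up the model. Section~\ref{sec_analysis} proves the exact criteria, and Section~\ref{sec_quant} the quantitative bounds. Section~\ref{sec_conclude} discusses what remains open.

\section{Monotone flow network with Markovian disruptions}
\label{sec_model}

Let $\cE$ be a finite set of links. The density of link $e$ lies in $\cX_e=[0,x_e^{\max}]$ if its storage is finite, and in $\cX_e=[0,\infty)$ otherwise. Put $\cX=\prod_e\cX_e$. Let $\cI$ be the set of links with infinite storage, let $n=|\cI|\ge1$, and let $F=\sum_{e\notin\cI}x_e^{\max}$.

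For a vector $x$, we write $|x|$ for its 1-norm, $x^+$ for its positive part and $x_A$ for its restriction to $A\subseteq\cE$. The indicator vector of $A$ is $\one_A$, and $A^c=\cE\setminus A$. Vector inequalities are componentwise.

\subsection{Flows and disruptions}
Let $\cS$ be a finite set of disruption modes, and let $G_e(s,x)$ be the net inflow of link $e$ under the given control law. The net inflow of a set $A$ is the scalar $G_A:=\sum_{e\in A}G_e$.

\begin{asm}[Monotone flows]
\label{asm}
For every $s\in\cS$:
\begin{enumerate}
\item[1.1] Regularity: $G(s,\cdot)$ is $L$-Lipschitz in the 1-norm, and $|G(s,x)|\le\bar G$ for a constant $\bar G>0$.
\item[1.2] Storage: $G_e(s,x)\ge0$ if $x_e=0$, and $G_e(s,x)\le0$ if $e\notin\cI$ and $x_e=x_e^{\max}$.
\item[1.3] Monotonicity: $G_e$ is non-decreasing in $x_j$ for $j\ne e$, and $G_\cE$ is non-increasing in every $x_j$.
\end{enumerate}
\end{asm}

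In the model of \cite{TJ}, a demand $\alpha$ enters a link $e_o\in\cI$, link $e$ passes a controlled flow $q_{ej}(s,x)$ to link $j$, and each exit link discharges its sending flow $f_e(s,x_e)$. These flows are bounded and Lipschitz. Nothing leaves an empty link or enters a jammed one. The first part of 1.3 follows from Assumptions 2.2 and 3.3 of \cite{TJ}, and the second holds because $G_\cE=\alpha-\sum_{\text{exits}}f_e(s,x_e)$. Thus Assumption~\ref{asm} covers that model. It also allows several origins and mode-dependent demands.

Since $G_A=G_\cE-G_{A^c}$, Assumption 1.3 has the following consequence, which we use throughout:
\begin{equation}
x_A\ge z_A\ \text{ and }\ x_{A^c}\le z_{A^c}\quad\Longrightarrow\quad G_A(s,x)\le G_A(s,z).
\label{eq_key}
\end{equation}

\subsection{PDMP model}
The mode $S(t)$ is an irreducible Markov chain on $\cS$ with constant rates $\lambda_{ss'}$ and stationary probabilities $p_s>0$. The densities solve $\dot X=G(S,X)$ and remain in $\cX$ by Assumptions 1.1 and 1.2. The pair $(S,X)$ is a piecewise-deterministic Markov process (PDMP).

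We write $\E_{s,x}$ for expectation given $S(0)=s$ and $X(0)=x$. Without a subscript, $\E$ and $\Pr$ refer to the stationary mode process, defined for all $t\in\mathbb R$.

Fix a \emph{mixing time} $\tau>0$ such that the laws of $S(\tau)$ from any two initial modes are within $1/2$ in total variation. Couple two copies of $S$ maximally at multiples of $\tau$, fill in the paths between these times, and run the copies together once they agree at such a time. From any initial modes, they then coincide after a time $\sigma$ with
\begin{equation}
\Pr\{\sigma>j\tau\}\le2^{-j}\quad(j=0,1,\dots),\qquad \E\sigma\le2\tau.
\label{eq_couple}
\end{equation}

\subsection{Stability and throughput}
We use the stability notion of \cite{TJ}.

\begin{dfn}[Stability]
\label{dfn_stable}
The network is \emph{stable} if one constant $C<\infty$ satisfies
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E_{s,x}|X(u)|\,\dd u\le C\qquad\text{for all }(s,x)\in\cS\times\cX.
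\]
Otherwise it is \emph{unstable}.
\end{dfn}

To discuss throughput, let $G=G^0+\alpha\one_{\{e_o\}}$, where $e_o\in\cI$ and $G^0$ satisfies Assumption~\ref{asm}. The \emph{throughput} $\alpha^*$ is the supremum of the stable demands $\alpha\ge0$, or $0$ if there are none. Dividing it by the nominal min-cut capacity gives the resiliency score of \cite{TJ}.

\section{Exact resiliency analysis}
\label{sec_analysis}

Our results involve two auxiliary networks.

\emph{The saturated network.} For $U\subseteq\cI$, let $(M,y)$ denote the state that equals $M$ on each link of $U$ and equals $y$ on $U^c$. Define
\begin{equation}
N_U(s,y):=\lim_{M\to\infty}G_U(s,(M,y)),\qquad
G^U_e(s,y):=\lim_{M\to\infty}G_e(s,(M,y)),\quad e\notin U.
\label{eq_sat}
\end{equation}
By \eqref{eq_key}, both limits are monotone, $N_U$ is non-decreasing in $y$, and
\begin{equation}
G_U(s,x)\ge N_U(s,x_{U^c}),\qquad G_e(s,x)\le G_e^U(s,x_{U^c}),\quad e\notin U.
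\label{eq_satineq}
\end{equation}
The function $N_U$ is bounded and Lipschitz, and $G^U$ inherits Assumption~\ref{asm} on the link set $U^c$. We never need the net inflow of an individual link of $U$, whose limit may depend on how $x_U$ tends to infinity.

Let $Y^U$ solve $\dot Y=G^U(S,Y)$ with $Y(0)=0$. The \emph{saturated drift} of $U$ and the largest such drift are
\begin{equation}
\Delta_U:=\lim_{t\to\infty}\E N_U(S(t),Y^U(t)),\qquad
\Delta^*:=\max_{\varnothing\ne U\subseteq\cI}\Delta_U.
\label{eq_delta}
\end{equation}
We show in Section~\ref{sub_comp} that the expectation is non-decreasing in $t$. The limit therefore exists even if $Y^U$ is itself unstable.

\emph{The leaky network.} For $\eps\ge0$ and $\delta>0$, consider
\begin{equation}
\dot Z=G(S,Z)+\eps\one_\cI-\delta Z.
\label{eq_leak}
\end{equation}
Put $R:=\bar G+n\eps$. The compact set $\cK:=\{z\in\cX:\delta|z|\le R\}$ is forward invariant. Section~\ref{sub_comp} constructs a stationary solution $Z$ in $\cK$ that attracts all other solutions. Its \emph{leak rate} is
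\[
\ell(\eps,\delta):=\delta\,\E|Z(0)|.
\]

\subsection{Main results}

\begin{thm}[Exact stability criterion]
\label{thm_exact}
Consider a network satisfying Assumption~\ref{asm}, driven by a finite irreducible Markov chain. The following are equivalent:
\begin{enumerate}[(i)]
\item The network is stable.
\item $\Delta_U<0$ for every nonempty $U\subseteq\cI$.
\item $\ell(\eps,\delta)<\eps$ for some $\eps,\delta>0$.
\item There are $\theta>0$ and $C<\infty$ such that $\limsup_{t\to\infty}\E_{s,x}e^{\theta|X(t)|}\le C$ for all $(s,x)$.
\end{enumerate}
Whether or not these hold, from every initial condition we have almost surely
\begin{equation}
\lim_{t\to\infty}\frac{|X(t)|}{t}=\max\{\Delta^*,0\},\qquad
\liminf_{t\to\infty}\frac{|X_U(t)|}{t}\ge\Delta_U\quad\text{for all }U\subseteq\cI.
\label{eq_growth}
\end{equation}
\end{thm}

Formula \eqref{eq_growth} also locates the congestion. If $\Delta_U=\Delta^*>0$, then the densities outside $U$ are $o(t)$.

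\begin{cor}[Exact throughput]
\label{cor}
Let $G=G^0+\alpha\one_{\{e_o\}}$ as in Section~\ref{sec_model}. Each $\Delta_U$ is a non-decreasing, 1-Lipschitz function of $\alpha$. The stable demands form the interval $[0,\alpha^*)$, and
\[
\alpha^*=\min\{\alpha\ge0:\Delta^*(\alpha)\ge0\}.
\]
\end{cor}

Upper bounds on throughput now follow from finite-time calculations. If $\E N_U(S(t),Y^U(t))\ge0$ at demand $\alpha$ for some nonempty $U$ and some $t$, then $\alpha^*\le\alpha$.

The second result supplies lower bounds. The generator of the leaky network is
\[
\mathscr Lh(s,z)=\big(G(s,z)+\eps\one_\cI-\delta z\big)^{\mathrm T}\nabla_zh(s,z)+\sum_{s'\in\cS}\lambda_{ss'}\big(h(s',z)-h(s,z)\big).
\]

\begin{thm}[Complete polynomial certificates]
\label{thm_poly}
Under the hypotheses of Theorem~\ref{thm_exact}, the network is stable if and only if there are $\eps,\delta>0$ and polynomials $h(s,\cdot)$, $s\in\cS$, such that
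\begin{equation}
\max_{(s,z)\in\cS\times\cK}\big\{\delta|z|+\mathscr Lh(s,z)\big\}<\eps.
\label{eq_cert}
\end{equation}
\end{thm}

For fixed $\eps$, $\delta$ and degree, minimizing the left side of \eqref{eq_cert} is a linear semi-infinite program over a compact set. This is the same kind of program as in \cite[Theorem 2]{TJ}. Here, however, every demand below $\alpha^*$ is certified by some member of the family.

We illustrate the results in Section~\ref{sub_example} and prove them in Sections~\ref{sub_pf1} and~\ref{sub_pf2}.

\subsection{Example}
\label{sub_example}
An origin link $e_o$ feeds $k\ge2$ parallel exit links, and all links have infinite storage. The mode is $s\in\{0,1\}^k$, with coordinates that flip independently at rate one. The flows are
\[
f_{e_o}=\min\{x_{e_o},2k\},\qquad f_j=\min\{x_j,2s_j\},\qquad
q_{e_oj}=\frac{e^{-x_j}}{\sum_{i=1}^ke^{-x_i}}\,f_{e_o}.
\]
Saturated exit links receive nothing as long as some exit link is unsaturated. With $J$ a proper subset of $\{1,\dots,k\}$, the drifts are therefore as follows.
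\begin{center}
\begin{tabular}{ccccc}
\toprule
$U$ & $J$ & $\{e_o\}\cup J$ & $\{1,\dots,k\}$ & $\cE$\\
\midrule
$\Delta_U$ & $-|J|$ & $\alpha-2k-|J|$ & $\min\{\alpha,2k\}-k$ & $\alpha-k$\\
\bottomrule
\end{tabular}
\end{center}
Hence $\Delta^*=\max\{-1,\alpha-k\}$ and $\alpha^*=k$.

Theorems 1 and 2 of \cite{TJ} certify no demand $\alpha\ge1$ in this example. Indeed, all $x_j$ tend to infinity while $s=0$, so no invariant set bounds any of them. Both theorems then test link 1 at its critical density with $x_2=\dots=x_k=\infty$, where it receives the entire outflow of $e_o$. The first tests $G_{e_o}+G_1=\alpha-2s_1$, whose mean is $\alpha-1$. The second tests the same value plus mode-switching terms of mean zero; if the invariant set bounds $x_{e_o}$, this is seen by evaluating at a rest point of $x_{e_o}$. Both thus require $\alpha<1$, and lose a factor of at least $k$.

\subsection{Proof of Theorem~\ref{thm_exact}}
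\label{sub_pf1}
The implication (iv)$\Rightarrow$(i) is immediate. After some comparison results, we prove (ii)$\Rightarrow$(iii)$\Rightarrow$(iv), then (i)$\Rightarrow$(ii), and finally \eqref{eq_growth}. Differential inequalities are understood for almost every $t$.

\subsubsection{Comparison of trajectories}
\label{sub_comp}
\begin{lmm}
\label{lmm_comp}
Let $x(\cdot)$ and $z(\cdot)$ be locally Lipschitz paths in $\cX$ with $\dot x=G(S,x)+u(t)$ and $\dot z=G(S,z)+u'(t)$. Then
\[
\frac{\dd}{\dd t}|(x-z)^+|\le\sum_{e:\,x_e>z_e}(u_e-u_e').
\]
The same holds with $G^U$ in place of $G$.
\end{lmm}
\begin{proof}
With $A=\{e:x_e>z_e\}$, the derivative equals $\sum_{e\in A}(\dot x_e-\dot z_e)$ almost everywhere. Now apply \eqref{eq_key}.
\end{proof}

In particular, the dynamics preserve order. Let $Y_{[a]}$ be the trajectory of the saturated network started empty at time $a$. Then $Y_{[a]}(t)$ increases as $a$ decreases. Also, $(S(t),Y^U(t))$ has the law of $(S(0),Y_{[-t]}(0))$. For bounded continuous $\varphi$, it follows that
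\begin{equation}
\varphi(s,y)\text{ non-decreasing in }y\quad\Longrightarrow\quad\E\varphi(S(t),Y^U(t))\text{ non-decreasing in }t.
\label{eq_loynes}
\end{equation}
This justifies \eqref{eq_delta}.

Next let $z$ and $z'$ solve \eqref{eq_leak} with mode paths $S$ and $S'$, where we allow $\delta=0$. Applying Lemma~\ref{lmm_comp} in both directions gives
\begin{equation}
\frac{\dd}{\dd t}|z-z'|\le-\delta|z-z'|+2\bar G\,\mathbb I\{S\ne S'\}.
\label{eq_contract}
\end{equation}
For $\delta>0$, solutions with the same mode path thus approach each other at rate $\delta$. The solutions started empty at time $a$ stay in $\cK$ and converge as $a\to-\infty$. Their limit is the stationary solution $Z$. It is a function of the past of $S$ that commutes with time shifts, so $(S,Z)$ is stationary and ergodic. Moreover $|\dot Z|\le2R$, and Lemma~\ref{lmm_comp} shows that $Z$ increases as $\delta$ decreases.

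\begin{lmm}
\label{lmm_path}
Let $U\subseteq\cI$ and $Y=Y^U$.
\begin{enumerate}[(a)]
\item Every trajectory of the original network satisfies $|X_U(t)|\ge|X_U(0)|+\int_0^tN_U(S,Y)$.
\item Let $y(\cdot)$ be a locally Lipschitz path in $\prod_{e\notin U}\cX_e$ with $\dot y\le G^U(S,y)+u$, where $u\ge0$ is a constant vector. Then
\[
\int_0^tN_U(S,y)\le\int_0^tN_U(S,Y)+|y(0)|+|u|t.
\]
\end{enumerate}
\end{lmm}
\begin{proof}
(a) Let $A=\{e\notin U:Y_e>X_e\}$. Apply \eqref{eq_key} to the set $U\cup A$ and the states $(M,Y)$ and $X$, and let $M\to\infty$. This gives $G_{U\cup A}(S,X)\ge N_U(S,Y)+G_A^U(S,Y)$. Hence
\[
\frac{\dd}{\dd t}\Big(|X_U|-|(Y-X_{U^c})^+|\Big)=G_{U\cup A}(S,X)-G^U_A(S,Y)\ge N_U(S,Y).
\]
Integrate and use $Y(0)=0$.

(b) Let $A=\{e\notin U:y_e>Y_e\}$. Applying \eqref{eq_key} to $U\cup A$ and the states $(M,y)$ and $(M,Y)$ gives, in the limit,
\[
N_U(S,y)+G_A^U(S,y)\le N_U(S,Y)+G_A^U(S,Y).
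\]
Hence $\frac{\dd}{\dd t}|(y-Y)^+|\le N_U(S,Y)-N_U(S,y)+|u|$. Integrate again.
\end{proof}

\subsubsection{Sufficiency}
The next lemma connects the two auxiliary networks.

\begin{lmm}
\label{lmm_cut}
For $\eps\ge0$, $\delta>0$ and $U\subseteq\cI$, the stationary pair $(S,Z)$ satisfies
\begin{equation}
\delta\,\E|Z_U|\le\Delta_U+n\eps+\E\big[G_U(S,Z)-N_U(S,Z_{U^c})\big].
\label{eq_cut}
\end{equation}
Moreover, for each $\eps\ge0$,
\begin{equation}
\limsup_{\delta\downarrow0}\ell(\eps,\delta)\le\max\{\Delta^*+n\eps,0\}.
\label{eq_vanish}
\end{equation}
\end{lmm}
\begin{proof}
Stationarity gives $\delta\E|Z_U|=\E G_U(S,Z)+\eps|U|$. By \eqref{eq_satineq}, Lemma~\ref{lmm_path}(b) applies to $y=Z_{U^c}$ with $u=\eps\one_{\cI\setminus U}$. Take expectations there, divide by $t$, and let $t\to\infty$. Since $Z$ is bounded, we obtain
\[
\E N_U(S,Z_{U^c})\le\Delta_U+\eps(n-|U|).
\]
These two relations prove \eqref{eq_cut}.

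Now fix $\eps$, write $Z^\delta$ for the stationary solution, and let $Z^0(t)\in[0,\infty]^\cE$ be its increasing limit as $\delta\downarrow0$. The bound $|\dot Z^\delta|\le2R$ is uniform in $\delta$, so the event $\{Z_e^0(t)=\infty\}$ does not depend on $t$. By ergodicity it has probability zero or one. Let $U\subseteq\cI$ be the set of links for which it has probability one.

For $e\notin U$ we have $\delta Z^\delta_e\to0$ almost surely and $\delta Z_e^\delta\le R$. Thus $\delta\E|Z^\delta_{U^c}|\to0$, which proves \eqref{eq_vanish} if $U=\varnothing$.

Otherwise, fix $M$. Almost surely, for all small $\delta$ every coordinate of $Z^\delta_U$ exceeds $M$, and then
\[
0\le G_U(S,Z^\delta)-N_U(S,Z^\delta_{U^c})\le G_U(S,(M,Z^\delta_{U^c}))-N_U(S,Z^\delta_{U^c}).
\]
By continuity, the right side converges to $G_U(S,(M,Z^0_{U^c}))-N_U(S,Z^0_{U^c})$. This tends to zero as $M\to\infty$, because $Z^0_{U^c}$ is finite. By bounded convergence, the last term of \eqref{eq_cut} vanishes as $\delta\downarrow0$, and \eqref{eq_vanish} follows.
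\end{proof}

If (ii) holds, take $\eps=-\Delta^*/n>0$. Then \eqref{eq_vanish} gives $\ell(\eps,\delta)\to0$, which proves (iii).

To obtain (iv), we need to control the fluctuations of $Z$. Put
\[
\nu:=9\tau\bar G^2.
\]
The following lemma is proved in Appendix~\ref{app}.

\begin{lmm}
\label{lmm_conc}
Let $\varphi:\cX\to\mathbb R$ be 1-Lipschitz. For all $w,T,\theta\ge0$,
\begin{align}
\Pr\big\{|\varphi(Z(0))-\E\varphi(Z(0))|\ge w\big\}&\le2e^{-\delta w^2/\nu},\label{eq_tail}\\
\E\exp\Big(\theta\int_{-T}^0\big(\delta|Z(t)|-\ell(\eps,\delta)\big)\dd t\Big)&\le\exp\Big(\frac{\nu\theta^2}2\Big(T+\frac1{2\delta}\Big)\Big).\label{eq_mgf}
\end{align}
\end{lmm}

We now bound the excess of the whole network over $Z$ by a single fluid queue, with arrival rate $\delta|Z|$ and service rate $\eps$.

\begin{lmm}
\label{lmm_queue}
Suppose $\eta:=\eps-\ell(\eps,\delta)>0$, and put $\theta=\eta/\nu$. Drive $X$ and $Z$ by the same stationary mode process, with any $X(0)=x$. Let $W:=(|(X-Z)^+|-F)^+$. Then $|X|\le F+|Z|+W$ and
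\[
\limsup_{t\to\infty}\E e^{\theta W(t)}\le1+\frac{2R}{\eta}\,e^{\theta\eta/(4\delta)}.
\]
\end{lmm}
\begin{proof}
The first claim follows from the definition of $W$. If $W>0$, then $X_e>Z_e$ for some $e\in\cI$, since the other links hold at most $F$ in total. In that case Lemma~\ref{lmm_comp} gives
\[
\dot W\le\sum_{e:\,X_e>Z_e}\big(\delta Z_e-\eps\,\mathbb I\{e\in\cI\}\big)\le a:=\delta|Z|-\eps.
\]
Also $a\le R$, and $\dot W=0$ almost everywhere on $\{W=0\}$. In both cases $V:=e^{\theta W}-1$ satisfies $\dot V\le\theta aV+\theta R$. Therefore
\[
V(t)\le e^{\theta|x|}e^{\theta\int_0^ta}+\theta R\int_0^te^{\theta\int_u^ta}\,\dd u.
\]
Since $\E a=-\eta$ and $\nu\theta=\eta$, stationarity and \eqref{eq_mgf} give
\[
\E e^{\theta\int_u^ta}\le e^{-\theta\eta(t-u)/2}\,e^{\theta\eta/(4\delta)}.
\]
Take expectations in the bound on $V(t)$ and let $t\to\infty$.
\end{proof}

Since $|Z|\le R/\delta$, the lemma bounds $\limsup_t\E e^{\theta|X(t)|}$ independently of $x$. Conditioning on $S(0)=s$ costs a factor of at most $1/p_s$. Thus (iii) implies (iv).

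\subsubsection{Necessity}
Suppose $\Delta_U\ge0$ for a nonempty $U$, and write $Y=Y^U$. Define
\[
\psi(s,y):=\lim_{M\to\infty}G_\cE(s,(M,y))=N_U(s,y)+G^U_{U^c}(s,y),\qquad g(t):=\E\psi(S(t),Y(t)).
\]
The function $\psi$ is non-increasing in $y$, so $g$ is non-increasing by \eqref{eq_loynes}. Furthermore,
\[
\int_0^tg=\int_0^t\E N_U(S,Y)+\E|Y(t)|\ge\int_0^t\E N_U(S,Y).
\]
Dividing by $t$ shows that $\lim_tg(t)\ge\Delta_U$. Hence $g(t)\ge\Delta_U$ for \emph{every} $t$.

Start $X$ at a state $x$ supported on $U$. By \eqref{eq_satineq} and Lemma~\ref{lmm_comp} applied to $G^U$, we have $X_{U^c}\le Y$. Consequently $G_\cE(S,X)\ge\psi(S,Y)$, and
\[
\sum_{s\in\cS}p_s\E_{s,x}|X(t)|\ge|x|+t\Delta_U\ge|x|\qquad\text{for all }t\ge0.
\]
Since $|x|$ can be arbitrarily large, no constant $C$ satisfies Definition~\ref{dfn_stable}. Thus (i) implies (ii).

\subsubsection{Growth rate}
Because every $p_s$ is positive, it suffices to prove \eqref{eq_growth} for stationary modes. Take $\eps=0$. Lemma~\ref{lmm_comp} gives $\frac{\dd}{\dd t}|(X-Z)^+|\le\delta|Z|$. Since $Z$ is bounded, the ergodic theorem yields $\limsup_t|X(t)|/t\le\ell(0,\delta)$ almost surely. Letting $\delta\downarrow0$ along a sequence and using \eqref{eq_vanish} gives the upper bound $\max\{\Delta^*,0\}$.

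For the lower bounds, fix $U$ and $T>0$. For $t\ge T$ we have $Y^U(t)\ge Y_{[t-T]}(t)$. The process $N_U(S(t),Y_{[t-T]}(t))$ is bounded, stationary and ergodic. Lemma~\ref{lmm_path}(a) and the monotonicity of $N_U$ therefore give
\[
\liminf_{t\to\infty}\frac{|X_U(t)|}t\ge\E N_U(S(T),Y^U(T))\quad\text{almost surely}.
\]
Letting $T\to\infty$ through the integers completes the proof. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
If $e_o\in U$, then $\Delta_U(\alpha)=\alpha+\Delta_U(0)$. If $e_o\notin U$, then $N_U$ does not depend on $\alpha$, while $Y^U$ is non-decreasing in $\alpha$ by Lemma~\ref{lmm_comp}. For $\alpha'\ge\alpha$, this and Lemma~\ref{lmm_path}(b) with $u=(\alpha'-\alpha)\one_{\{e_o\}}$ give
\[
0\le\Delta_U(\alpha')-\Delta_U(\alpha)\le\alpha'-\alpha.
\]
So $\Delta^*$ is continuous, non-decreasing and unbounded in $\alpha$. Now apply Theorem~\ref{thm_exact}.
\end{proof}

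\subsection{Proof of Theorem~\ref{thm_poly}}
\label{sub_pf2}
Fix $\eps,\delta>0$ and write $\ell=\ell(\eps,\delta)$. By Theorem~\ref{thm_exact}, it suffices to show that the infimum of the left side of \eqref{eq_cert} over polynomials equals $\ell$. For any polynomial $h$, stationarity gives $\E\mathscr Lh(S,Z)=0$. The infimum is therefore at least $\ell$.

For the converse, extend $G$ to $\mathbb R^\cE$ by projecting each coordinate onto $\cX_e$. This preserves Assumptions 1.1 and 1.3, and hence \eqref{eq_contract}. Let $Z^{s,z}$ be the solution of \eqref{eq_leak} with initial mode $s$ and initial state $z$, and define
\[
h(s,z):=\int_0^\infty\big(\delta\,\E_{s,z}|Z^{s,z}(t)|-\ell\big)\dd t.
\]
Couple its mode process with a stationary one as in \eqref{eq_couple}. By \eqref{eq_contract}, the mean of $|Z^{s,z}(t)-Z(t)|$ is at most
\[
e^{-\delta t}\Big(|z|+\frac R\delta\Big)+2\bar G\int_0^te^{-\delta(t-u)}\Pr\{\sigma>u\}\,\dd u.
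\]
This is integrable in $t$, so $h$ is well defined. Using \eqref{eq_contract} with equal mode paths shows that $h(s,\cdot)$ is 1-Lipschitz.

The Markov property gives
\[
\E_{s,z}h(S(t),Z^{s,z}(t))-h(s,z)=\int_0^t\big(\ell-\delta\,\E_{s,z}|Z^{s,z}(u)|\big)\dd u.
\]
Divide by $t$ and let $t\downarrow0$. We obtain $\delta|z|+\mathscr Lh(s,z)=\ell$ wherever $h(s,\cdot)$ is differentiable, which is almost everywhere by Rademacher's theorem.

Convolve this identity in $z$ with a smooth probability density supported in $\{|z|\le\rho\}$, and let $h_\rho$ be the convolution of $h$. The switching terms commute with convolution. The vector field of \eqref{eq_leak} is $(L+\delta)$-Lipschitz, and $\|\nabla_zh\|_\infty\le1$. Hence
\[
\delta|z|+\mathscr Lh_\rho(s,z)\le\ell+(L+2\delta)\rho\qquad\text{for all }(s,z).
\]
Polynomials approximate each smooth function $h_\rho(s,\cdot)$, together with its gradient, uniformly on $\cK$. Letting $\rho\downarrow0$ shows that the infimum is at most $\ell$. \qed

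\section{Density bounds and stability testing}
\label{sec_quant}

Theorem~\ref{thm_exact} does not say how small $\delta$ must be. For that, we need to know how quickly the first limit in \eqref{eq_sat} is approached. For $r\ge0$, define
\begin{equation}
\omega(r):=\sup\Big\{G_U(s,x)-N_U(s,x_{U^c}):\ \min_{e\in U}x_e\ge r+\max_{j\in\cI\setminus U}x_j\Big\}.
\label{eq_omega}
\end{equation}
The supremum is over $s\in\cS$, $x\in\cX$ and nonempty $U\subseteq\cI$, and an empty maximum is zero. Thus $\omega(r)$ is small if a set of links behaves as saturated once it leads the other infinite-storage links by $r$.

If the flows do not depend on $x_e$ in the range $x_e\ge r$, for each $e\in\cI$, then $\omega(r)=0$. Assumption~\ref{asm} alone does not force $\omega(r)\to0$; this can fail for logit routing with unequal sensitivities.

\subsection{Main result}
\begin{thm}[Polynomial bounds]
\label{thm_quant}
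Assume the hypotheses of Theorem~\ref{thm_exact}. Let $0<\kappa\le\bar G$ and $r\ge0$ satisfy $\omega(r)\le\kappa/4$. With $\nu=9\tau\bar G^2$, put
\[
H=\log\frac{40n\bar G}{\kappa},\qquad
B=4(F+n^2r)+\frac{256\,n^5\nu H}{\kappa},\qquad
\eps=\frac\kappa{4n},\qquad\delta=\frac\eps B.
\]
\begin{enumerate}[(a)]
\item If $\Delta^*\le-\kappa$, then $\ell(\eps,\delta)\le\eps/2$, and $\limsup_{t\to\infty}\E_{s,x}|X(t)|\le B$ for all $(s,x)$.
\item Run \eqref{eq_leak} once from the empty state, with $S(0)$ drawn from $p$, until time $T=4nHB/\kappa$. Accept if the final total density is at most $3B/4$. This test accepts with probability at least $0.95$ if $\Delta^*\le-\kappa$, and rejects with probability at least $0.95$ if the network is unstable.
\end{enumerate}
\end{thm}

The horizon $T$ is bounded by a polynomial in $n$, $F$, $r$, $\tau$, $\bar G$ and $1/\kappa$. The test does not enumerate the $2^n-1$ sets $U$, and the mode process enters the bounds only through $\tau$. No guarantee is made when $-\kappa<\Delta^*<0$.

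\subsection{Examples}
In Section~\ref{sub_example}, let $r\ge2k$. For the states in \eqref{eq_omega}, all sending flows of $U$ are saturated. If some exit link lies outside $U$, each exit link in $U$ receives a share of at most $e^{-r}$. Otherwise $G_U=N_U$. Hence $\omega(r)\le2k^2e^{-r}$. We may take $\tau=O(\log k)$, and $\bar G=O(k)$ for $\alpha\le2k$. The horizon is then polynomial in $k$ and $1/\kappa$, although there are $2^k$ modes.

The term of order $\kappa^{-1}\log(1/\kappa)$ in $B$ cannot be improved by more than the logarithm. Take a single link of that example, fed directly at rate $1-\kappa$. Then $\Delta^*=-\kappa$ and $\omega(2)=0$. Its density dominates the classical two-state fluid queue with net rate $1-\kappa-2S(t)$, whose stationary mean is of order $1/\kappa$ \cite{AMS}. We do not claim that the power of $n$ is optimal.

\subsection{Proof of Theorem~\ref{thm_quant}}
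\subsubsection{Density bound}
Let $m_e=\E Z_e$ and $w=\sqrt{\nu H/\delta}$. The choice of $B$ gives
\begin{equation}
w^2=\frac{4n\nu HB}\kappa\le\frac{B^2}{64n^4}.
\label{eq_w}
\end{equation}
By \eqref{eq_tail}, the event $\mathcal A=\{|Z_e-m_e|<w\text{ for all }e\in\cI\}$ fails with probability at most $2ne^{-H}=\kappa/(20\bar G)$.

Assume $\Delta^*\le-\kappa$. List $0$ and the numbers $m_e$, $e\in\cI$, in increasing order. We claim that consecutive entries differ by at most $r+2w$. If not, let $U\ne\varnothing$ consist of the links above a larger gap. On $\mathcal A$, the state $Z$ satisfies the separation condition in \eqref{eq_omega} for this $U$. Off $\mathcal A$, the difference $G_U-N_U$ is at most $2\bar G$. So \eqref{eq_cut} gives
\[
0\le\Delta_U+n\eps+\omega(r)+2\bar G\Pr(\mathcal A^c)\le-\kappa+\frac\kappa4+\frac\kappa4+\frac\kappa{10}<0,
\]
a contradiction. Hence $m_e\le n(r+2w)$ for every $e\in\cI$. By \eqref{eq_w},
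\begin{equation}
\E|Z|\le F+n^2r+2n^2w\le\frac B4+\frac B4=\frac B2.
\label{eq_half}
\end{equation}
This is the bound $\ell(\eps,\delta)\le\eps/2$.

Lemma~\ref{lmm_queue} now applies with $\eps/2\le\eta\le\eps$ and $R\le5\bar G/4$. Thus $2R/\eta\le20n\bar G/\kappa$, and Jensen's inequality gives
\[
\limsup_{t\to\infty}\E W(t)\le\frac\eta{4\delta}+\frac\nu\eta\log\Big(1+\frac{2R}\eta\Big)\le\frac B4+\frac{8n\nu H}\kappa.
\]
To pass to a fixed initial mode, use \eqref{eq_couple} and \eqref{eq_contract} with $\eps=\delta=0$. The mean of $|X(t)|$ changes by at most $2\bar G\,\E\sigma\le4\bar G\tau\le\nu H/\kappa$. Altogether,
\[
\limsup_{t\to\infty}\E_{s,x}|X(t)|\le F+\frac B2+\frac B4+\frac{9n\nu H}\kappa\le B.
\]

\subsubsection{Stability test}
Since $\delta T=H$, inequality \eqref{eq_contract} shows that the final state of the run is within $e^{-H}R/\delta\le B/8$ of the stationary state $Z(T)$. By \eqref{eq_w} we have $w\le B/8$. So \eqref{eq_tail} shows that $|Z(T)|$ differs from its mean by less than $B/8$, except with probability at most $2e^{-H}\le1/20$.

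With probability at least $0.95$, the observed total therefore differs from $\E|Z|$ by less than $B/4$. If $\Delta^*\le-\kappa$, then $\E|Z|\le B/2$ by \eqref{eq_half}, and the test accepts. If the network is unstable, then condition (iii) of Theorem~\ref{thm_exact} fails. In that case $\E|Z|\ge\eps/\delta=B$, and the test rejects. \qed

\section{Concluding remarks}
\label{sec_conclude}
For monotone flow networks with Markovian disruptions, the saturated drifts determine stability, throughput and the growth rate in overload. The leaky network combines all of these drift conditions into one inequality on a compact state space, where polynomial certificates lose nothing.

Several limits remain. The drifts are long-run averages and need not have closed forms. Theorem~\ref{thm_poly} gives no bound on the degree, and Theorem~\ref{thm_quant} needs a margin and a bound on $\omega$. When $\Delta^*=0$, we prove that no bound holds uniformly over initial states, but individual trajectories may still be bounded. Finally, all of our proofs rely on monotonicity. They do not apply to general first-in-first-out diverges or to multi-commodity networks, and we have not treated the choice of an optimal control law.

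\appendix
\section{Proof of Lemma~\ref{lmm_conc}}
\label{app}
We use the standard coupling and martingale argument; see \cite{Pa} for general versions. Let $\Phi$ be a bounded measurable function of the mode path on $(-\infty,0]$. Suppose that
\[
|\Phi(S)-\Phi(S')|\le\int_{-\infty}^0c(t)\,\mathbb I\{S(t)\ne S'(t)\}\,\dd t
\]
for a bounded integrable function $c\ge0$. We claim that, for all real $\theta$,
\begin{equation}
\log\E e^{\theta(\Phi-\E\Phi)}\le\frac98\,\tau\theta^2\int_{-\infty}^0c(t)^2\,\dd t.
\label{eq_general}
\end{equation}

Let $J_k=(k\tau,(k+1)\tau]$ and $c_k=\int_{J_k}c$, with $c_k=0$ for $k\ge0$. Let $\Phi_k$ be the conditional expectation of $\Phi$ given the path up to time $(k+1)\tau$. Consider two such histories that agree up to time $k\tau$, and continue them by the coupling \eqref{eq_couple}. For $j\ge1$, they differ somewhere on $J_{k+j}$ with probability at most $2^{1-j}$. Given the path up to $k\tau$, the variable $\Phi_k$ thus ranges over an interval of length at most
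\[
d_k:=c_k+\sum_{j\ge1}2^{1-j}c_{k+j}.
\]
The Minkowski and Cauchy--Schwarz inequalities give $\sum_kd_k^2\le9\sum_kc_k^2\le9\tau\int c^2$.

By Hoeffding's lemma, a centered variable $\xi$ with range of length $d$ satisfies $\E e^{\theta\xi}\le e^{\theta^2d^2/8}$. Applying this to the martingale increments gives
\[
\log\E e^{\theta(\Phi_{-1}-\Phi_{-K})}\le\frac{\theta^2}8\sum_kd_k^2.
\]
Here $\Phi_{-1}=\Phi$. Also $\Phi_{-K}\to\E\Phi$ boundedly as $K\to\infty$, because the remote past of the chain is trivial. This proves \eqref{eq_general}.

By \eqref{eq_contract}, the stationary solutions for two mode paths satisfy
\[
|Z(t)-Z'(t)|\le2\bar G\int_{-\infty}^te^{-\delta(t-u)}\,\mathbb I\{S(u)\ne S'(u)\}\,\dd u.
\]
For $\Phi=\varphi(Z(0))$ we may therefore take $c(t)=2\bar Ge^{\delta t}$. The right side of \eqref{eq_general} is then $\nu\theta^2/(4\delta)$, and Chernoff's bound gives \eqref{eq_tail}.

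For $\Phi=\int_{-T}^0\delta|Z|$ we may take $c(t)=2\bar G\min\{1,e^{\delta(t+T)}\}$. Then $\int c^2=4\bar G^2(T+1/(2\delta))$, and \eqref{eq_general} becomes \eqref{eq_mgf}. \qed

\end{document}
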